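# A Short Proof of the Convergence Rate of the Globally Merged Model in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD replaces global synchronization with peer-to-peer averaging, so its local models disagree throughout training. Zhu et al. (2026) bound the iteration complexity of the merged model by that of parallel SGD plus a correction, which consists of a signed sharpening term and a cubic consensus remainder. Their proof extracts the signed term from the dynamics, using a Gaussian surrogate and fourth derivatives. We show that this extraction is unnecessary. A scalar inequality bounds the signed term by the descent and the cubic remainder, so it can be inserted into an ordinary descent estimate with any coefficient in $[-1,1]$. The resulting proof has three short steps and needs only three derivatives. Its remainder is a single cube whose constant does not depend on the number of agents. The statement needs one qualification: when local Hessians differ, this constant contains a term of order $\varepsilon^{-1/2}$, where $\varepsilon$ is the target accuracy. A two-agent example shows that no proof can avoid this term.

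## 1 Introduction

In decentralized learning, each agent trains its own model and averages it with those of a few peers (Lian et al., 2017; Koloskova et al., 2020). A single global merging at the end returns the mean of these models. The main theorem of Zhu et al. (2026, Theorem 1) concerns this mean. In the form reached at the end of their proof, it says that the merged model of decentralized SGD (DSGD) becomes $\varepsilon$-stationary within

$$
T=\mathcal O\Big(\frac{\Delta\sigma^2}{m\varepsilon^2}+\frac{\Delta}{\varepsilon}+\frac1\varepsilon\sum_{t=0}^{T-1}U^{(t)}\Big),
\qquad U^{(t)}=\beta A^{(t)}+\Theta(\Xi_t^3)
\tag{1}
$$

steps. Here $m$ is the number of agents, $\sigma^2$ the gradient noise, $\Delta$ the initial gap, and $\Xi_t$ the consensus distance. The *sharpening term* $A^{(t)}$ is the inner product of the loss gradient with the gradient of a sharpness measure. For learning rate $\eta$ and smoothness constant $L_2$, its coefficient is $\beta=\eta L_2-1$ in their main text and $\beta=\frac12(\eta L_2-1)$ in their appendix.

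Most of the original proof serves to make $A^{(t)}$ appear and to control what is left over.

> **Question:** *Must the dynamics of DSGD be expanded to obtain the rate (1)?*

They need not be. The term $A^{(t)}$ carries a factor of the gradient norm. If the gradient is large compared with $\Xi_t^2$, the descent pays for $A^{(t)}$. Otherwise the cubic remainder pays for it.

> **Key Observation:** *$|A^{(t)}|$ is at most a small multiple of the squared gradient norm plus $\mathcal O(\Xi_t^3)$. Hence a bound on the size of the gradient bias already yields (1), without any knowledge of its direction.*

**Our Contributions.**

- **A Short Proof.** Theorem 1 establishes (1) with explicit constants. It covers the whole range $\eta<2/L_2$, heterogeneous data, and both printed values of $\beta$. It uses no fourth derivative and no lemma from earlier work.
- **The Size of the Hidden Constant.** Zhu et al. leave the constant in $\Theta(\Xi_t^3)$ unspecified in their statement, and their proof gives one with no $\varepsilon^{-1/2}$ term. Ours has no such term when the local Hessians agree. When they differ, it does, and Proposition 2 shows that (1) is false with any constant of smaller order.

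## 2 Related Work

**Descent Analyses of Decentralized SGD.** The telescoping argument for non-convex SGD is classical (Ghadimi & Lan, 2013), and it extends to biased gradients (Ajalloeian & Stich, 2020). Lian et al. (2017) and Koloskova et al. (2020) apply it to the mean of the local models and bound the squared bias by $\mathcal O(\Xi_t^2)$.

The closest earlier argument is that of Li & Wai (2022, Lemma 5; see also 2024). They observe that the term linear in the deviations cancels, up to the differences between local Hessians. This gives a descent lemma for $\eta\le 1/(4L)$, with a quartic consensus term and a quadratic heterogeneity term. Steps (A) and (B) of our proof adapt their argument, and the cancellation idea is theirs. Glasgow et al. (2022) also exploit third-order smoothness, for local SGD. What we add is the cubic form of the bias bound and Step (C), which turns it into the signed rate (1).

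**Bias of Decentralized Learning.** Zhu et al. (2023) relate DSGD to gradient descent on a Gaussian smoothing of the loss. The proof of Zhu et al. (2026), the only earlier argument for (1) that we know, starts from this result. It is also known that a constant learning rate leaves a bias under heterogeneous data (Yuan et al., 2016). Versini et al. (2026) compute this bias to first order for strongly convex problems. Proposition 2 uses an elementary instance of that phenomenon.

## 3 Notations and Preliminaries

### 3.1 Non-IID Decentralized Learning

Agent $k\in\{1,\dots,m\}$ has the local risk $\mathcal L_k(\theta)=\mathbb E_{\xi_k\sim\mathcal D_k}\mathcal L(\theta;\xi_k)$ on $\mathbb R^d$. The global risk is $\mathcal L=\frac1m\sum_k\mathcal L_k$, with infimum $\mathcal L^\star>-\infty$. From a deterministic initialization, DSGD iterates

$$
\theta_k^{(t+1)}=\sum_{l=1}^m W^{(t)}_{k,l}\Big(\theta_l^{(t)}-\eta\nabla\mathcal L(\theta_l^{(t)};\xi_l^{(t)})\Big).
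$$

We write $\mathbb E_t$ for expectation given the history up to the iterates at step $t$. Derivatives are measured in operator norm.

### 3.2 The Merged Model

The merged model, its gradient, and the local deviations are

$$
\bar\theta^{(t)}=\frac1m\sum_k\theta_k^{(t)},\qquad g^{(t)}=\nabla\mathcal L(\bar\theta^{(t)}),\qquad \delta_k^{(t)}=\theta_k^{(t)}-\bar\theta^{(t)}.
$$

Put $\Gamma^{(t)}=\frac1m\sum_k\delta_k^{(t)}\delta_k^{(t)\top}$ and $\Xi_t^2=\operatorname{Tr}\Gamma^{(t)}$. With $\Gamma^{(t)}$ held fixed under differentiation, the sharpening term is

$$
A^{(t)}=g^{(t)\top}\nabla\operatorname{Tr}\big(\nabla^2\mathcal L(\bar\theta^{(t)})\Gamma^{(t)}\big)
=\frac1m\sum_k\nabla^3\mathcal L(\bar\theta^{(t)})\big[g^{(t)},\delta_k^{(t)},\delta_k^{(t)}\big].
\tag{2}
$$

Finally, let

$$
\Delta=\mathcal L(\bar\theta^{(0)})-\mathcal L^\star,\qquad G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|g^{(t)}\|^2 .
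$$

The merged model is *$\varepsilon$-stationary* after $T$ steps if $G_T\le\varepsilon$.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Mixing matrix).** Every $W^{(t)}$ is doubly stochastic.

**Assumption 2 (Smoothness).** The global risk is $\mathcal C^3$, with $\|\nabla^q\mathcal L\|\le L_q$ on $\mathbb R^d$ for $q=1,2,3$. Each local gradient $\nabla\mathcal L_k$ is Lipschitz.

**Assumption 3 (Bounded noise and diversity).** Given the history, the agents' stochastic gradients are independent and unbiased. For all $\theta_1,\dots,\theta_m$,

$$
\frac1m\sum_k\mathbb E\|\nabla\mathcal L(\theta_k;\xi_k)-\nabla\mathcal L_k(\theta_k)\|^2\le\sigma^2,
\qquad
\frac1m\sum_k\|\nabla\mathcal L_k(\theta_k)-\nabla\mathcal L(\theta_k)\|^2\le\zeta^2 .
$$

Let $\tau$ be a common Lipschitz constant of the maps $\nabla\mathcal L_k-\nabla\mathcal L$. We can take $\tau=0$ when the local Hessians agree, and in particular for IID data. If every $\mathcal L_k$ is $L_2$-smooth, we can take $\tau=2L_2$.

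These conditions belong to the setting of Zhu et al. (2026). Their proof uses double stochasticity to average the updates, and independence to obtain the factor $1/m$. It also invokes $L_2$-smoothness of the local risks (their Assumption D.1), which they treat as included in their smoothness assumption. We drop their fourth-derivative bound and their common initialization. Appendix A treats the case where only the global risk is assumed smooth.

### 4.2 Convergence Analysis

> **Theorem 1 (Non-convex Convergence Rate of DSGD).** Let Assumptions 1–3 hold. Fix $\ell\in(0,2)$, $\varepsilon>0$ and any $\beta\in[-1,1]$. Put $\kappa=1-\ell/2$ and
> $$
> U^{(t)}=\beta A^{(t)}+K\,\Xi_t^3,\qquad K=L_2L_3+\frac{\sqrt{2L_1L_3^3}}{\kappa}+\frac{8\tau^3}{\kappa\sqrt\varepsilon}.
> $$
> For every learning rate $0<\eta\le\ell/L_2$ and every $T\ge1$,
> $$
> G_T\le\frac{4\Delta}{\kappa\eta T}+\frac{2\eta L_2\sigma^2}{\kappa m}+\frac{2}{\kappa^2T}\sum_{t=0}^{T-1}\mathbb E\,U^{(t)}+\frac\varepsilon4 .
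> \tag{3}
> $$
> In particular, for $\eta=\min\big\{\frac{\ell}{L_2},\frac{\kappa m\varepsilon}{8L_2\sigma^2}\big\}$, we have $G_T\le\varepsilon$ whenever
> $$
> T\ge\frac{64L_2\Delta\sigma^2}{\kappa^2m\varepsilon^2}+\frac{8L_2\Delta}{\kappa\ell\varepsilon}+\frac{4}{\kappa^2\varepsilon}\sum_{t=0}^{T-1}\mathbb E\,U^{(t)} .
> \tag{4}
> $$

The complete proof is in Appendix B.1.

**Remark 1 (Recovering the Original Statement).** Since $|\eta L_2-1|<1$, both $\beta=\eta L_2-1$ and $\beta=\frac12(\eta L_2-1)$ are allowed, and (4) is then (1). The sum keeps its sign, and we have made its expectation explicit. The parameter $\ell$ and the tuning of $\eta$ follow the original proof, up to a numerical factor.

The boxed statement of Zhu et al. weights the sum by $\Delta$, whereas their proof and their Table 1 weight it by $1/\varepsilon$. The boxed form also follows when $0<\varepsilon\Delta\le1$: apply Theorem 1 with $\varepsilon\Delta\beta$ in place of $\beta$. The cubic constant then becomes $K/(\varepsilon\Delta)$.

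**Table 1:** Ingredients of the two proofs.

| | Zhu et al. (2026) | This paper |
|---|---|---|
| Preliminary results | Gaussian surrogate theorem and two corollaries | None |
| Bounded derivatives | Four | Three |
| Error terms in the descent step | Five | One |
| Remainder | Degrees 3 to 6 in $\Xi_t$, growing with $m$ | $K\Xi_t^3$, with $K$ free of $m$ |
| Coefficient obtained for $A^{(t)}$ | $\frac12(\eta L_2-1)$ | Any $\beta\in[-1,1]$ |
| Differences of local Hessians | Omitted | Included through $\tau$ |

**Comparison and Technical Novelty.** The merged model performs SGD with a bias $b^{(t)}$. The original proof computes the leading term of this vector, substitutes it into a squared norm, and estimates the resulting products. We estimate only its length. For $\tau=0$, the bias is both $\mathcal O(\Xi_t)$ and $\mathcal O(\Xi_t^2)$. Multiplying these bounds gives $\|b^{(t)}\|^2=\mathcal O(\Xi_t^3)$ for all values of $\Xi_t$, so no higher powers arise. The Key Observation then supplies the signed term.

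**Remark 2 (Reduction to Standard Rates).** If $U^{(t)}\le0$ for all $t$, then (4) gives the rate $\mathcal O\big(\frac{\sigma^2}{m\varepsilon^2}+\frac1\varepsilon\big)$ of parallel SGD. This includes exact consensus. It also includes the progressive sharpening regime of Zhu et al.: if $\beta>0$ and $A^{(t)}\le-\gamma\|g^{(t)}\|\Xi_t^2$, then $U^{(t)}\le0$ as soon as $K\Xi_t\le\beta\gamma\|g^{(t)}\|$.

### 4.3 The Cubic Constant under Heterogeneity

For $\tau>0$, the constant $K$ grows like $\varepsilon^{-1/2}$. This order is optimal, even with exact gradients and a freely tuned learning rate.

> **Proposition 2 (Optimality of the Cubic Constant).** There are a smooth, compactly supported $f:\mathbb R\to[0,\infty)$ and a positive doubly stochastic $2\times2$ matrix $W$ with the following property. For every $C\ge1$ there is $c>0$ such that each $\varepsilon\in(0,c]$ admits a horizon $T$ and a two-agent problem for which:
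>
> 1. $\mathcal L=f$, $\sigma=0$, the initialization is common, and the derivatives of orders one to four of both local risks are bounded by an absolute constant;
> 2. for all $\eta\in(0,2/L_2)$, $\beta\in\mathbb R$ and $0\le K\le c/\sqrt\varepsilon$,
> $$
> T\ge C\Big(\frac\Delta\varepsilon+\frac1\varepsilon\sum_{t=0}^{T-1}\big(\beta A^{(t)}+K\Xi_t^3\big)\Big),\qquad\text{and yet}\qquad G_T>\varepsilon .
> $$

The example also locates the gap in the original argument. There, the implicit-bias proposition is used to write the bias as $\frac12\nabla\operatorname{Tr}(\nabla^2\mathcal L\,\Gamma^{(t)})+\mathcal O(\Xi_t^3)$. This omits the first-order term $\frac1m\sum_k\nabla^2\mathcal L_k(\bar\theta^{(t)})\delta_k^{(t)}$, which need not vanish when local Hessians differ. In our example the trace term is zero, while the bias equals $-\Xi_t$.

## 5 Implications and Discussions

**Model Merging.** Averaging cancels the first-order effect of disagreement through the Hessian of the global risk. What survives at first order comes from differences between local Hessians, as Li & Wai (2022) observed. This cancellation is the only property of the averaged gradients that the cubic remainder requires.

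**Decentralized Learning.** Theorem 1 holds for both signs of $\beta$. A rate of the form (1), with unspecified constants, therefore cannot by itself show that sharpening accelerates training. Acceleration may still occur, but establishing it requires an analysis that keeps the leading constants.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.
- M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022. arXiv:2111.03741.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020. arXiv:2003.10422.
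- Q. Li and H.-T. Wai. On the role of data homogeneity in multi-agent non-convex stochastic optimization. arXiv:2208.13162, 2022.
- Q. Li and H.-T. Wai. Tighter analysis for decentralized stochastic gradient method: Impact of data homogeneity. arXiv:2409.04092, 2024.
- X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. *NeurIPS*, 2017.
- L. Versini, P. Mangold, and A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.
- K. Yuan, Q. Ling, and W. Yin. On the convergence of decentralized gradient descent. *SIAM Journal on Optimization*, 2016. arXiv:1310.7063.
- T. Zhu, F. He, K. Chen, M. Song, and D. Tao. Decentralized SGD and average-direction SAM are asymptotically equivalent. *ICML*, 2023. arXiv:2306.02913.
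- T. Zhu, T. Zhang, M. Wang, Z. Zhou, and C. Wang. On the surprising effectiveness of a single global merging in decentralized learning. *ICLR*, 2026. arXiv:2507.06542.

## Appendix A. Limitations and Potential Questions

The answers below use the notation of Appendix B. The proof of Theorem 1 does not depend on them.

> **Q:** *Is anything lost by not expanding the bias?*

**A:** Only constants are lost. Part of the descent is spent, and $K$ grows as $\ell\to2$. If $\tau=0$ and $\|\nabla^4\mathcal L\|\le L_4$, one more Taylor term recovers the one-step inequality with its exact leading constants.

Put $a=\eta L_2<2$. The bracket in (5) equals

$$
-\big(1-\tfrac a2\big)\|g\|^2+(a-1)\,g^\top b+\tfrac a2\|b\|^2 .
$$

Here $b=v$, so Step (B) gives $\|b\|^2\le\frac12L_2L_3\Xi^3$. Taylor's theorem and $\max_k\|\delta_k\|\le\sqrt m\,\Xi$ give $|g^\top b-\frac12A|\le\frac16\sqrt m\,L_1L_4\Xi^3$. The bracket is therefore at most

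$$
-\big(1-\tfrac a2\big)\|g\|^2+\tfrac12(a-1)A+\big(\tfrac16\sqrt m\,L_1L_4+\tfrac12L_2L_3\big)\Xi^3 .
$$

> **Q:** *What if smoothness is assumed only for the global risk?*

**A:** Keep $2\|h\|^2$ in Step (B) instead of bounding it by $2\tau^2\Xi^2$. The same proof gives Theorem 1 with the $\tau$-term deleted from $K$ and with $2\|h^{(t)}\|^2\le2\zeta^2$ added to $U^{(t)}$.

Some such addition is then necessary. Take $f$ from Appendix B.2 and any $\eta<1/2$. Let $W$ be the symmetric stochastic $2\times2$ matrix with second eigenvalue $\lambda\in(0,1)$, and put $u_\pm=1-\eta\pm\lambda\eta$. Choose a smooth $\psi$ with $|\psi|\le2$ and

$$
\psi(1)=-1,\qquad\psi(u_+)=\lambda-1-u_+,\qquad\psi(u_-)=\lambda-1+u_- .
$$

Let $\mathcal L_1'=f'+\psi$ and $\mathcal L_2'=f'-\psi$, so that $\zeta=2$ is admissible. The exact local step maps both $(1,1)$ and $(u_+,u_-)$ to $(1,1-2\eta)$, and mixing maps this pair to $(u_+,u_-)$.

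Starting from $(1,1)$, we thus have $|g^{(t)}|>1/2$, $A^{(t)}=0$ and $\Xi_t\le\lambda\eta$ for all $t$. Letting $\lambda\to0$ refutes (1) at $\varepsilon=1/4$ for any constants that depend only on $f,m,\zeta,\eta,\varepsilon$.

## Appendix B. Theory

### B.1 Proof of Theorem 1

We omit the index $t$ within a single step. Define the bias

$$
b=\frac1m\sum_k\nabla\mathcal L_k(\theta_k)-g .
$$

Both $g$ and $b$ are bounded, by Assumptions 2 and 3.

**Step (A): Descent with a Biased Gradient.** By Assumptions 1 and 3, the increment of $\bar\theta$ has conditional mean $-\eta(g+b)$ and conditional variance at most $\eta^2\sigma^2/m$. Since $\mathcal L$ is $L_2$-smooth,

$$
\mathbb E_t\mathcal L(\bar\theta^{(t+1)})-\mathcal L(\bar\theta^{(t)})
\le\eta\Big[-g^\top(g+b)+\frac{\eta L_2}{2}\|g+b\|^2\Big]+\frac{\eta^2L_2\sigma^2}{2m}.
\tag{5}
$$

As $\eta L_2/2\le1-\kappa$, the bracket is at most

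$$
-\kappa\|g\|^2+(1-2\kappa)\,g^\top b+(1-\kappa)\|b\|^2\le-\frac\kappa2\|g\|^2+\frac1{2\kappa}\|b\|^2 .
$$

The last step uses Young's inequality and $(1-2\kappa)^2+2\kappa(1-\kappa)\le1$. Taking expectations and telescoping gives

$$
G_T\le\frac{2\Delta}{\kappa\eta T}+\frac{\eta L_2\sigma^2}{\kappa m}+\frac1{\kappa^2T}\sum_{t=0}^{T-1}\mathbb E\|b^{(t)}\|^2 .
\tag{6}
$$

**Step (B): Bound the Size of the Bias.** Write $b=v+h$, where

$$
v=\frac1m\sum_k\big(\nabla\mathcal L(\theta_k)-\nabla\mathcal L(\bar\theta)\big),\qquad
h=\frac1m\sum_k\nabla(\mathcal L_k-\mathcal L)(\theta_k).
$$

Smoothness gives $\|v\|\le L_2\Xi$. Since $\sum_k\delta_k=0$, we may subtract $\nabla^2\mathcal L(\bar\theta)\delta_k$ from the $k$-th summand of $v$, so also $\|v\|\le\frac12L_3\Xi^2$. Since $\sum_k\nabla(\mathcal L_k-\mathcal L)(\bar\theta)=0$, we have $\|h\|\le\tau\Xi$. Multiplying the two bounds on $v$ yields

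$$
\|b\|^2\le2\|v\|^2+2\|h\|^2\le L_2L_3\Xi^3+2\tau^2\Xi^2 .
\tag{7}
$$

**Step (C): Insert the Sharpening Term.** For $x\ge0$ and $r>0$,

$$
x^2\le r+\frac{x^3}{\sqrt r},
$$

because the first term suffices when $x\le\sqrt r$ and the second suffices otherwise. Apply this with $(x,r)=(\sqrt{L_3}\,\Xi,\ \kappa^2\|g\|/2)$ and with $(x,r)=(\tau\Xi,\ \kappa^2\varepsilon/16)$. Together with (2), it gives

$$
|A|\le L_3\|g\|\Xi^2\le\frac{\kappa^2}2\|g\|^2+\frac{\sqrt{2L_1L_3^3}}{\kappa}\,\Xi^3,
\qquad
2\tau^2\Xi^2\le\frac{\kappa^2\varepsilon}8+\frac{8\tau^3}{\kappa\sqrt\varepsilon}\,\Xi^3 .
$$

The first bound uses $\|g\|\le L_1$, and is trivial if $g=0$. Now add $\beta A+|A|\ge0$ to the right side of (7) and apply both bounds:

$$
\|b\|^2\le U+\frac{\kappa^2}2\|g\|^2+\frac{\kappa^2\varepsilon}8 .
\tag{8}
$$

In particular, $U$ is bounded below, so its expectation is defined. Substituting (8) into (6) and moving $G_T/2$ to the left proves (3).

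For the stated learning rate, the second term of (3) is at most $\varepsilon/4$. Since $\frac1\eta\le\frac{L_2}\ell+\frac{8L_2\sigma^2}{\kappa m\varepsilon}$, condition (4) makes the first and third terms sum to at most $\varepsilon/2$. Hence $G_T\le\varepsilon$. $\qquad\blacksquare$

### B.2 Proof of Proposition 2

**Step (A): Construct the Problem.** Fix a smooth, compactly supported $f\ge0$ with $f(\theta)=\theta^2/2$ on $[-2,2]$ and $\sup|f''|\ge4$. Every admissible learning rate then satisfies $\eta<1/2$. Given $C$, and then $\varepsilon\le c$, put

$$
N=\lceil16C\rceil,\qquad c=\frac1{128CN^3},\qquad T=N^3,\qquad s=4N\sqrt\varepsilon\le1 .
$$

Use exact gradients, start both agents at $s$, and let

$$
\mathcal L_1(\theta)=2f(\theta)+s\theta,\qquad\mathcal L_2(\theta)=-s\theta,\qquad W=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.
$$

Item 1 holds because $s\le1$.

Write $\theta_1^{(t)}=s(x_t-z_t)$ and $\theta_2^{(t)}=s(x_t+z_t)$, so that $(x_0,z_0)=(1,0)$. While $(x_t,z_t)\in[0,1]^2$, both models lie in $[-2,2]$, and DSGD reads

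$$
x_{t+1}=(1-\eta)x_t+\eta z_t,\qquad z_{t+1}=\tfrac12\big((1-\eta)z_t+\eta(1+x_t)\big).
$$

This map preserves $[0,1]^2$. Hence, for all $t$,

$$
g^{(t)}=sx_t,\qquad\Xi_t=sz_t\le s,\qquad A^{(t)}=0,\qquad b^{(t)}=-\Xi_t .
$$

**Step (B): Verify the Condition on $T$.** We have $\Delta=s^2/2=8N^2\varepsilon$ and $K\Xi_t^3/\varepsilon\le64N^3c=1/(2C)$. The right side of the condition in item 2 is therefore at most $8CN^2+T/2\le T$.

**Step (C): Bound the Gradients from Below.** If $\eta\le1/(2N)$, then $x_t\ge(1-\eta)^t\ge1/2$ for $t<N$. Thus $\sum_{t<T}x_t^2\ge N/4$.

Now let $\eta>1/(2N)$. We have $x_0,x_1\ge1/2$, and $z_t\ge\eta/2$ for $t\ge1$. By induction, $x_t\ge\eta/2>1/(4N)$ for every $t$. Thus $\sum_{t<T}x_t^2>N/16$.

In both cases,

$$
G_T>\frac{s^2}{N^3}\cdot\frac N{16}=\varepsilon .\qquad\blacksquare
$$
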